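# Sharp VC Dimension Bounds for Shared Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Crammer and Mansour, in which each of $T$ tasks is served by one of $k$ hypotheses from a class of VC dimension $d$. The VC dimension of this model is known up to a constant factor. We determine its worst-case value up to a factor $1+o(1)$, uniformly in $d$, whenever $k$ and $T/k$ grow, and show that halfspaces attain it. In particular, the VC dimension is at most $(kd+T\log_2k)/\log_2(4/3)$, and this constant is optimal. We also find the second-order term for many tasks: when $k$ is a power of two, $T\ge kd$ and $d\gg\log k$, the worst case is $T\log_2k+(1+o(1))\,kd\log_2\log_2k$.

## 1 Introduction

Suppose that a mail provider needs a spam filter for each of its users, and that each user has labeled only a handful of messages. A natural compromise between personal filters and one common filter is to train a few filters and give each user the most suitable one. The data must then pay both for the filters and for the assignment. How large is the combined cost?

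Crammer and Mansour [6] measured this cost by the VC dimension. For $T$ tasks, $k$ hypotheses and a base class of VC dimension $d$, they proved the upper bounds $dT$ and $O(T\log k+kd\log(Tkd))$, and the lower bound $\max\{kd,\,T\min\{d,\lfloor\log k\rfloor\}\}$. Deng and Qiao [7] improved the upper bound to $O(kd+T\log k)$, which settles the order of magnitude.

In this work we find the asymptotic value. Let $V$ be the largest possible VC dimension, let $\log$ denote the binary logarithm, and let $h_2$ be the binary entropy. Define
$$\lambda=\frac{T\log k}{kd},\qquad \psi(\lambda)=\frac1p,\quad\text{where } p\in(0,\tfrac12]\text{ solves } 1-h_2(p)=\lambda p .$$
Our main result (Theorem 8) is that, as $k\to\infty$ and $T/k\to\infty$, uniformly in $d$,
$$V=(1+o(1))\min\{dT,\;kd\,\psi(\lambda)\}.\tag{1}$$
The lower bound holds for halfspaces. It follows that the best constant $C$ in $V\le C(kd+T\log k)$ is $1/\log(4/3)=2.409\ldots$

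When the tasks are very numerous, the term $T\log k$ dominates (1) and hides the cost of the hypotheses. We show that $V-T\lfloor\log k\rfloor$ is bounded above independently of $T$ (Theorem 2). For $k$ a power of two and $d\gg\log k$, this excess levels off at $(1+o(1))kd\log\log k$ (Theorem 10). Thus, if $T\log k$ is to have coefficient one, the correct replacement for the factor $\log(Tkd)$ of [6] is $\log\log k$. Finally, for $\lambda\to0$ and for $\lambda\to\infty$, we obtain the asymptotics for every $2\le k\le T$ (Theorem 11).

**Related Work**

The closest results are Theorems 1 and 4 of [6] and Lemma 3.1's counterpart in Deng and Qiao [7], their VC bound for the "$(n,k)$-augmentation" of a class. Our Theorem 1 is the counting argument of these papers with the constants retained. The contributions here are the matching lower bounds and the improvement on that count in Theorem 2. Mansour et al. [12] gave generalization bounds for the same model in federated learning. Baxter [2] and Aliakbarpour et al. [1] studied more general forms of sharing.

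The function $\psi$ is tied to Cover's count of linearly separable labelings [5], and $\psi(0)=2$ is the capacity of a perceptron for random labels. Wagner and Welzl [17] showed that, for i.i.d. points from a density, symmetric distributions make separation least likely. Shattering asks for more, since the labels may depend on the entire sample and a task cannot be split between hypotheses.

Several of our tools are borrowed. The second-moment step in Lemma 6 follows the covering lemmas of information theory [8]. The conditioning step in Lemma 7 is the one behind correlation rounding [16] and entropic de Finetti theorems [3]. Theorem 10 uses the asymmetric covering codes of Cooper, Ellis and Kahng [4].

## 2 Model

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{\pm1\}$, and let $[T]=\{1,\dots,T\}$ be the set of tasks. A *hard $k$-shared task classifier* consists of a pool $h_1,\dots,h_k\in\mathcal H$, with repetitions allowed, and a map $g:[T]\to[k]$. It labels the example $(x,t)$ by $h_{g(t)}(x)$. These classifiers form the class $F_{\mathcal H,k}$. A sample is therefore shattered exactly when, for every labeling, the tasks can be divided into at most $k$ *groups*, each consistent with one member of $\mathcal H$.

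We assume $2\le k\le T$ and $d\ge1$, and write $\ell=\lfloor\log k\rfloor$. Let $V=V(d,k,T)$ be the maximum of $\mathrm{VC}(F_{\mathcal H,k})$ over classes with $\mathrm{VC}(\mathcal H)\le d$. Giving all tasks the same $\min\{d,\ell\}$ shattered points shows, as in [6], that every class of VC dimension $d$ satisfies
$$\mathrm{VC}(F_{\mathcal H,k})\ge T\min\{d,\ell\}.\tag{2}$$

The function $\psi$ is continuous and increasing. Since $\psi(\lambda)-\lambda=h_2(p)/p=\log(1/p)+O(1)$,
$$\psi(\lambda)=\lambda+\log\lambda+O(1)\qquad(\lambda\to\infty).\tag{3}$$
The entropy $\mathsf H$ and the relative entropy $D$ are measured in nats. For numbers $c,x\in[0,1]$, $D(c\|x)$ refers to Bernoulli distributions.

## 3 Hard $k$-shared Task Classifiers: Upper Bounds

We begin by counting labelings.

**Theorem 1.** *For all $d,k,T$,*
$$V\le\min\{dT,\;kd\,\psi(\lambda)\}\qquad\text{and}\qquad V\le\frac{kd+T\log k}{\log(4/3)}.$$

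**Proof:** A shattered sample has at most $d$ points in each task, so $V\le dT$.

Let $0<z\le1$. By Sauer's lemma, $\mathcal H$ induces at most $\sum_{i\le d}\binom si\le z^{-d}(1+z)^s$ labelings on $s$ points. Multiply over the $k$ groups and sum over the $k^T$ maps $g$. A shattered sample of size $m$ then satisfies
$$m\le T\log k+m\log(1+z)+kd\log(1/z).\tag{4}$$
The choice $z=1/2$ gives the second claim. For the first, take $p=1/\psi(\lambda)$ and $z=p/(1-p)$. Then $1-\log(1+z)=1+\log(1-p)>0$ and $\lambda+\log(1/z)=(1+\log(1-p))/p$. Hence $m\le kd/p$. ∎

By (3), the excess of $kd\,\psi(\lambda)$ over $T\log k$ grows without bound in $T$. The true excess does not.

**Theorem 2.** *Let $\theta=\ell+1-\log k\in(0,1]$. For every $\delta\in(0,1)$,*
$$V\le T\ell+\frac{kd}{(1-\delta)\theta}\,\log\frac{2(\ell+1)}{\delta\theta}.$$

**Proof:** From a shattered sample of size $m$, keep only the $T'$ tasks that have more than $\ell$ points. Write the number of points kept as $m'=T'\ell+E$. Then $m\le T\ell+E$ and $T'\le E$. Consequently $m'\le(\ell+1)E$ and
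$$m'-T'\log k=E-(1-\theta)T'\ge\theta E.$$
The smaller sample is also shattered. Applying (4) to it, with $\log(1+z)\le2z$, gives
$$\theta E\le2(\ell+1)Ez+kd\log(1/z).$$
Now take $z=\delta\theta/(2(\ell+1))$. ∎

These constants carry over to learning. For realizable i.i.d. data and a class of VC dimension $v$, the one-inclusion predictor trained on $m$ examples has expected error at most $v/(m+1)$ [11]. Theorem 1, and Theorem 2 with $\delta=1/2$, give the following.

**Corollary 3.** *Suppose that $\mathrm{VC}(\mathcal H)\le d$ and that $NT$ i.i.d. examples $(x,t)$ are labeled by a member of $F_{\mathcal H,k}$. There is a predictor with expected error at most*
$$\frac1N\min\left\{\frac{\log k+kd/T}{\log(4/3)},\;\;\ell+\frac{2kd}{\theta T}\log\frac{4(\ell+1)}{\theta}\right\}.$$

## 4 Shared Halfspaces: A Matching Lower Bound

Let $\mathcal S_d$ be the class of functions $\mathbb R\to\{\pm1\}$ with at most $d-1$ sign changes. On a finite set, each such function is the sign of a polynomial of degree less than $d$. The map $x\mapsto(1,x,\dots,x^{d-1})$ therefore transfers lower bounds for $\mathcal S_d$ to homogeneous halfspaces in $\mathbb R^d$. Both classes have VC dimension $d$.

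Divide the line into $W$ consecutive intervals, called *lanes*. In every lane, reserve one point for each task, in the order of the task indices. A task uses some of its reserved points. A labeled task is thus a vector in $\{0,\pm1\}^W$, where $0$ marks an unused point. A group with $Y$ sign changes inside the lanes has at most $Y+W-1$ sign changes on the line.

Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1/8]$, and put $R=D(p\|\tfrac12)=(1-h_2(p))\ln2$. All constants in Lemmas 4–7 depend only on $p$ and $\varepsilon$.

We want groups of $r$ tasks, with $n$ points per task, that have about $prn$ sign changes. We show that about $e^{Rn}$ candidates for each place in the group suffice, whatever the labels. We treat first one lane, then independent random tasks, and finally arbitrary labelings.

**A single lane.** For $x\in(0,1)$, let $c(x)$ be the least $c\in[0,x]$ with $D(c\|x)\le R$. This function is continuous and nondecreasing, and $c(1/2)=p$. Put $a=(1-e^{-R})/2\in(0,1/4)$. Then $c(x)=0$ for $x\le2a$. For $x>2a$ we have $0<c(x)<x$ and $D(c(x)\|x)=R$.

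**Lemma 4.** *There is a continuous $f:(0,1)\to[-1,1]$ such that $f(1-x)=-f(x)$ and $c(x)\le p+c(x)f(x)$ for all $x$.*

**Proof:** Set $f(x)=1-p/c(x)$ for $x\ge1/2$, and extend by $f(1-x)=-f(x)$. For $x\ge1/2$ the inequality is an equality, and for $c(x)=0$ it is trivial. In the remaining case it reads
$$\frac1{c(x)}+\frac1{c(1-x)}\ge\frac2p.\tag{5}$$

Let $\phi(t)=\ln(1+e^t)$ and
$$\Gamma(\alpha,\beta)=\int\mathbf 1[\alpha\le t\le\beta]\,(\beta-t)\,\phi''(t)\,dt.$$
By Taylor's formula, $\Gamma(\alpha,\beta)=D(\phi'(\alpha)\|\phi'(\beta))$ for $\alpha\le\beta$. Since $\phi''(t)=1/(4\cosh^2(t/2))$, the integrand is log-concave in $(\alpha,\beta,t)$. Marginals of log-concave functions are log-concave [15], so $\Gamma$ is log-concave.

Write $x=\phi'(\beta)$, $c(x)=\phi'(\alpha_1)$ and $c(1-x)=\phi'(\alpha_2)$. Then $\Gamma(\alpha_1,\beta)=\Gamma(\alpha_2,-\beta)=R$, so $\Gamma(\frac{\alpha_1+\alpha_2}2,0)\ge R$. This forces $\frac{\alpha_1+\alpha_2}2\le\ln\frac p{1-p}$. The left side of (5) is therefore
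$$2+e^{-\alpha_1}+e^{-\alpha_2}\ge2+\frac{2(1-p)}p=\frac2p.\qquad∎$$

The next lemma couples the entries of one lane so that sign changes are rare and each entry keeps its distribution.

**Lemma 5.** *There are constants $\eta,B>0$ with the following property. Let $q_1,\dots,q_r$ be distributions on $\{0,\pm1\}$, and let $s_j=1-q_j(0)$. There is a process that starts from a uniform sign $\sigma_0$, draws $v_j$ from a kernel $\kappa_j(\cdot\mid\sigma_{j-1})$, and sets the sign $\sigma_j$ as a function of $(\sigma_{j-1},v_j,q_j)$, such that:*

1. *The kernel $\kappa_j$ depends only on $q_1,\dots,q_j$ and vanishes wherever $q_j$ does, and $v_j$ has law $q_j$.*
2. *The variable $\xi_j=\ln\frac{\kappa_j(v_j\mid\sigma_{j-1})}{q_j(v_j)}$ satisfies $\mathbb E\xi_j\le(R+\varepsilon)s_j$ and $\mathbb E\xi_j^2\le B$.*
3. *The expected number of sign changes among the nonzero $v_j$ is at most*
$$1+(p+\varepsilon)\sum_js_j+2\sum_{j:\,s_j>\eta}s_j.$$

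**Proof:** Choose $\eta\le\varepsilon a/2$ so that $f$ varies by at most $\varepsilon$ on every subinterval of $[a,1-a]$ of length $\eta$. We maintain $x_j:=\Pr[\sigma_j=-1]\in[a,1-a]$.

Call step $j$ *heavy* if $s_j>\eta$. In a heavy step, draw $v_j\sim q_j$ independently and keep the state. Then $\xi_j=0$.

In any other step, write $x=x_{j-1}$ and define the joint law of $(\sigma_{j-1},v_j)$ as follows.

- The event $v_j=+1$ has mass $q_j(+1)$, and a fraction $c(x)$ of it has $\sigma_{j-1}=-1$.
- The event $v_j=-1$ has mass $q_j(-1)$, and a fraction $c(1-x)$ of it has $\sigma_{j-1}=+1$.
- The remaining mass of each state goes to $v_j=0$. It is nonnegative because $s_j\le a$.

Set $\sigma_j=v_j$ if $v_j\ne0$, and keep the state otherwise. Then
$$x_j=x-q_j(+1)c(x)+q_j(-1)c(1-x).$$
This value moves by at most $s_j\le a$. It can decrease only if $x>2a$, and increase only if $x<1-2a$. So the invariant holds, and item 1 follows.

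For item 2, let $x^0=\Pr[\sigma_{j-1}=-1\mid v_j=0]$, so that $|x^0-x|\le s_j$. The mean of $\xi_j$ is the mutual information of $\sigma_{j-1}$ and $v_j$. Hence
$$\mathbb E\xi_j\le s_jR+D(x^0\|x)\le s_jR+\frac{s_j^2}{x(1-x)}\le(R+\varepsilon)s_j.$$
Also $\kappa_j/q_j\le1/a$, which gives $\mathbb E\xi_j^2\le B:=\sup_{0<u\le1/a}u\ln^2u$.

For item 3, let $\Phi$ be an antiderivative of $f$. By Lemma 4, the probability that the state changes in a step that is not heavy is
$$q_j(+1)c(x)+q_j(-1)c(1-x)\le ps_j+f(x)(x-x_j)\le(p+\varepsilon)s_j+\Phi(x_{j-1})-\Phi(x_j).$$
The terms in $\Phi$ telescope to at most $1$. If the heavy entries are deleted, each remaining sign change is a change of state. Reinserting a nonzero heavy entry adds at most two sign changes. ∎

**Independent tasks.** Fix integers $w$ and $r$ with $\ln(\eta w)\ge26/\varepsilon$ and $r\ge\max\{2w/\varepsilon,1/p\}$. Take $W=wn$ lanes. Let $\Omega$ be the set of vectors in $\{0,\pm1\}^W$ with exactly $n$ nonzero entries, so that $\ln|\Omega|\le n(\ln w+2)$.

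Call $(v_1,\dots,v_r)\in\Omega^r$ *cheap* if its number $Y$ of sign changes inside the lanes satisfies $Y+W\le(p+4\varepsilon)rn$. A *transversal* of an array with $r$ rows is a choice of one entry from each row. An array over $\Omega$ is *bad* if it has no cheap transversal.

**Lemma 6.** *There is a constant $\gamma>0$ such that the following holds for large $n$, with $M=\lceil e^{(R+2\varepsilon)n}\rceil$. Let $Q_1,\dots,Q_r$ be distributions on $\Omega$ with $\sum_j\mathsf H(Q_j)\ge rn(\ln w-10)$. Then an $r\times M$ array of independent entries, with law $Q_j$ in row $j$, is bad with probability at most $e^{-\gamma M}$.*

**Proof:** *Step 1: a coupling.* Generate $v_1,\dots,v_r$ one lane at a time. In lane $i$, run the process of Lemma 5 with a fresh initial sign and the distributions
$$q_{j,i}=Q_j(v_{j,i}=\cdot\mid v_{j,1},\dots,v_{j,i-1}).$$
Let $\boldsymbol\sigma$ be the vector of initial signs, and let $P$ be the law of $(\boldsymbol\sigma,v_1,\dots,v_r)$. By item 1, $v_j$ has law $Q_j$ under $P$.

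Let $Q$ be the law under which $\boldsymbol\sigma$ is uniform, $v_j\sim Q_j$, and all of these are independent. Then
$$\frac{dP}{dQ}=\prod_j\Lambda_j,\qquad\text{where}\quad\Lambda_j=\prod_i\frac{\kappa_{j,i}(v_{j,i}\mid\sigma_{j-1,i})}{q_{j,i}(v_{j,i})}.$$
The kernel $\kappa_{j,i}$ and the state $\sigma_{j-1,i}$ are determined by $\boldsymbol\sigma$, by $v_1,\dots,v_{j-1}$, and by the first $i-1$ entries of $v_j$. So $\Lambda_j$ depends only on $\boldsymbol\sigma,v_1,\dots,v_j$, and it integrates to $1$ over $v_j\sim Q_j$.

*Step 2: the coupled tuple is often cheap.* A distribution $q$ on $\{0,\pm1\}$ with $s=1-q(0)$ satisfies
$$\mathsf H(q)\le s\ln\frac{2e}s\le s\ln(2ew)+\frac1w-\mathbf 1[s>\eta]\,s\ln(\eta w).$$
Apply this to every $q_{j,i}$. The chain rule and $\sum_i\mathbb E_Ps_{j,i}=n$ give
$$\mathbb E_P\sum_{j,i:\ s_{j,i}>\eta}s_{j,i}\le\frac{rn(\ln w+3)-\sum_j\mathsf H(Q_j)}{\ln(\eta w)}\le\frac{\varepsilon rn}2.$$
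By item 3, $\mathbb E_P[Y+W]\le2W+(p+2\varepsilon)rn\le(p+3\varepsilon)rn$. By Markov's inequality, the tuple is cheap with $P$-probability at least $\varepsilon/(p+4\varepsilon)\ge\varepsilon$.

Next,
$$\ln\Lambda_j-(R+\varepsilon)n=\sum_i\big(\xi_{j,i}-(R+\varepsilon)|v_{j,i}|\big).$$
Given the earlier lanes, each summand has nonpositive mean and bounded variance under $P$, by item 2. Chebyshev's inequality for the centered martingale gives $P[\Lambda_j>M]=O(W/n^2)=o(1)$.

*Step 3: a weight on cheap tuples.* Define
$$G(v_1,\dots,v_r)=\mathbf 1[\text{cheap}]\cdot\mathbb E_{\boldsymbol\sigma}\prod_j\Lambda_j\mathbf 1[\Lambda_j\le M].$$
By Step 2, $\varepsilon/2\le\mathbb E_QG\le1$ for large $n$. We claim that for every nonempty $J\subseteq[r]$,
$$\mathbb E_Q[G\mid(v_j)_{j\in J}]\le M^{|J|-1}.\tag{6}$$
Drop the indicator of cheapness and let $j_0=\min J$. For $j=r,r-1,\dots,j_0+1$ in turn, bound the $j$-th factor by $M$ if $j\in J$, and integrate it out otherwise. Then average the remaining factors over $\boldsymbol\sigma,v_1,\dots,v_{j_0-1}$. The result is at most $P(v_{j_0})/Q_{j_0}(v_{j_0})=1$, which proves (6).

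*Step 4: many disjoint transversals.* In the random array, give each transversal the weight $M^{-r}G$. The expected total weight is at least $\varepsilon/2$. Let $L_u$ be the total weight of the transversals through position $u$.

At most $M^{2r-|J|}$ ordered pairs of transversals share their positions in exactly the rows $J$. For such a pair, the expected product of the two values of $G$ is $\mathbb E_Q\big[\mathbb E_Q[G\mid(v_j)_{j\in J}]^2\big]$, which is at most $M^{|J|-1}$ by (6). Therefore
$$\mathbb E\sum_uL_u^2\le\sum_{J\ne\emptyset}\frac{|J|}M\le\frac{r2^r}M.$$

Let $\nu$ be the maximum number of disjoint cheap transversals. The $r\nu$ positions of a maximum family meet every cheap transversal, so the total weight is at most $(r\nu\sum_uL_u^2)^{1/2}$. By Cauchy–Schwarz, $\mathbb E\nu\ge\varepsilon^2M/(4r^22^r)$.

Changing one entry changes $\nu$ by at most one. The bounded differences inequality [13] now gives $\Pr[\nu=0]\le\exp(-2(\mathbb E\nu)^2/(rM))\le e^{-\gamma M}$. ∎

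**Arbitrary labelings.** We now remove the independence assumption.

**Lemma 7.** *Let $n$ be large, $K\ge e^{(R+3\varepsilon)n}$ and $d_0=\lfloor(p+4\varepsilon)rn\rfloor$. There is a sample of $rK$ tasks, each with $n$ points on the line, such that under every labeling the tasks can be divided into at most $(1+3\varepsilon/p)K$ groups, each consistent with $\mathcal S_{d_0}$.*

**Proof:** Let $N=\lceil\varepsilon K\rceil$, so that $N\ge2n^2M$ for large $n$. We first show that
$$\text{fewer than } e^{rNn(\ln w-1)}\text{ arrays in }\Omega^{r\times N}\text{ are bad.}\tag{7}$$

Suppose otherwise, and let $X$ be a uniformly random bad array. Its law is invariant under permutations within any one row. For $0\le b\le n^2$, let $Z_b$ consist of the first $bM$ columns, and put $A_b=\sum_j\mathsf H(X_{j,N}\mid Z_b)$. By subadditivity and symmetry,
$$rNn(\ln w-1)\le\mathsf H(X)\le bM\,rn(\ln w+2)+(N-bM)A_b.$$
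Since $bM\le N/2$, it follows that $rn(\ln w-4)\le A_b\le rn(\ln w+2)$. Hence some $b<n^2$ has $A_b-A_{b+1}\le6r/n$. Fix this $b$.

Let $X'$ consist of the next $M$ columns, and let $Q_j$ be the law of $X_{j,N}$ given $Z_b$. Given $Z_b$, every entry in row $j$ of $X'$ has law $Q_j$. Let $I(Z_b)$ be the relative entropy of the conditional law of $X'$ with respect to the product of these marginals.

Expand $\mathsf H(X'\mid Z_b)$ entry by entry using the chain rule. In each term, symmetry lets us replace the current entry $X_{j,t}$ by $X_{j,N}$, so the term is at least $\mathsf H(X_{j,N}\mid Z_{b+1})$. Thus
$$\mathbb E\,I(Z_b)=MA_b-\mathsf H(X'\mid Z_b)\le M(A_b-A_{b+1})\le6rM/n.$$

On the other hand, $rn(\ln w+2)-\sum_j\mathsf H(Q_j)$ is nonnegative and has mean at most $6rn$. So Lemma 6 applies to $Q_1,\dots,Q_r$ with probability at least $1/2$. The array $X'$ is always bad, and a law supported on a set of reference measure at most $e^{-\gamma M}$ has relative entropy at least $\gamma M$. Hence $\mathbb E\,I(Z_b)\ge\gamma M/2$. For large $n$ this is a contradiction, and (7) follows.

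Now divide the $rK$ tasks into $r$ consecutive rows of $K$ tasks. Let each task use $n$ lanes, chosen independently and uniformly among the $\binom Wn\ge w^n$ possibilities. Fix $N$ tasks in each row. By (7), the probability that *some* labeling turns them into a bad array is at most $e^{-rNn}$. There are at most $2^{rK}$ ways to fix these tasks, and $2^{rK}e^{-rNn}<1$ for large $n$. So there is a sample in which no labeling has a bad $r\times N$ subarray.

Given a labeling of this sample, remove cheap transversals until fewer than $N$ tasks remain in each row. This produces at most $K$ groups, each with at most $d_0-1$ sign changes. Divide the remaining tasks, of which there are at most $\varepsilon rK$, into groups of at most $\lfloor pr\rfloor$ tasks. Each of these groups has at most $d_0$ points, so it is consistent with $\mathcal S_{d_0}$. Their number is at most $2\varepsilon K/p+1\le3\varepsilon K/p$. ∎

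We can now prove the main result.

**Theorem 8.** *Let $k\to\infty$ and $T/k\to\infty$, with $d$ varying arbitrarily. Then*
$$V=(1+o(1))\min\{dT,\;kd\,\psi(\lambda)\}.$$
*The same formula holds for $\mathrm{VC}(F_{\mathcal H,k})$ when $\mathcal H$ is the class of homogeneous halfspaces in $\mathbb R^d$.*

**Proof:** By Theorem 1, it suffices to prove the lower bound for $\mathcal S_d$. By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0=\infty$, the bound follows from (2) and (3).

*The case $0<\lambda_0<\infty$.* Take $p=1/\psi(\lambda_0)$, so that $R=\lambda_0p\ln2$, and fix $\varepsilon$. Apply Lemma 7 with
$$K=\left\lfloor\frac k{1+3\varepsilon/p}\right\rfloor,\qquad n=\left\lfloor\frac{\ln K}{R+3\varepsilon}\right\rfloor.$$
Place $b=\lfloor\min\{T/(rK),\,d/d_0\}\rfloor$ copies of its sample side by side on the line, using disjoint sets of tasks. Here $b\to\infty$, because both $T/k$ and $d/\log k=T/(k\lambda)$ tend to infinity.

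Given a labeling, divide each copy into at most $k$ groups by Lemma 7, and merge the $i$-th groups of all copies. A merged group has at most $b(d_0-1)+b-1\le d-1$ sign changes. So all $brKn$ points are shattered, and
$$\liminf\frac{brKn}{kd}\ge\min\left\{\frac{\lambda_0\ln2}{R+3\varepsilon},\;\frac1{(p+4\varepsilon)(1+3\varepsilon/p)}\right\}.$$
As $\varepsilon\to0$, the right side tends to $1/p=\psi(\lambda_0)$.

*The case $\lambda_0=0$.* Here we use different parameters:
$$u=\lfloor\sqrt k\rfloor,\qquad r=\left\lceil\frac T{k-u}\right\rceil,\qquad n=\left\lfloor\frac{2d}{(r+1)(1+1/u)}\right\rfloor.$$
Take $n$ lanes and let every task use all of them. Given a labeling, draw an arc from task $t$ to task $t'>t$ if their labels differ in at most $\frac n2(1+1/u)$ lanes.

Among any $u+1$ tasks, each lane separates at most $(u+1)^2/4$ pairs. By averaging, as in Plotkin's bound [14], two of these tasks are joined by an arc. The Gallai–Milgram theorem [10] states that a digraph with independence number at most $u$ can be partitioned into at most $u$ directed paths.

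Cut these paths into pieces of at most $r$ tasks. There are at most $T/r+u\le k$ pieces, and each has at most $(r-1)\frac n2(1+1/u)+n-1\le d-1$ sign changes. So $nT$ points are shattered. Since $r\sim T/k\to\infty$ and $d/r\sim(\log k)/\lambda\to\infty$, we have $nT\sim2kd$. ∎

**Corollary 9.** *The least $C$ such that $V\le C(kd+T\log k)$ for all $d,k,T$ is $1/\log(4/3)$. The same constant is needed for halfspaces.*

**Proof:** Theorem 1 shows that this constant suffices. For the converse, take $T=k^2\to\infty$ and choose $d$ so that $\lambda\to5-3\log3$, which corresponds to $p=1/3$. By Theorem 8, the ratio tends to $3/(6-3\log3)=1/\log(4/3)$. ∎

## 5 Many Tasks and Rich Classes: Further Lower Bounds

We next show that, for many tasks, Theorems 1 and 2 are also sharp in their second term. Note that $T\le kd$ is equivalent to $\lambda\le\log k$.

**Theorem 10.** *Let $k\to\infty$, $\lambda\to\infty$ and $d/\log k\to\infty$. Suppose that $T\le kd$ or that $k$ is a power of two. Then*
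$$V=T\log k+(1+o(1))\,kd\,\log\min\{\lambda,\log k\}.$$

**Proof:** If $T\le kd$, the upper bound follows from Theorem 1 and (3). Otherwise it follows from Theorem 2 with $\theta=1$ and $\delta=1/\log\log k$.

For the lower bound, put
$$\rho=\lceil kd/T\rceil,\qquad b=\lfloor\ell/\rho\rfloor,\qquad\Delta=\log\frac b{1+2\ln b}.$$
Then $b=\Theta(\min\{\lambda,\log k\})\to\infty$, so $\Delta\sim\log\min\{\lambda,\log k\}$.

*The code.* To *raise* a label is to change it from $-1$ to $+1$. There is a set of at most $2^{b-\Delta}$ codewords in $\{\pm1\}^b$ from which every word can be reached by at most one raise. Indeed, following [4], select each word independently with probability $\tau=2(\ln b)/b$, and then add the words not reached. A word with $j$ positive entries is missed with probability at most $(1-\tau)^j$. So the expected size is at most $\tau2^b+(2-\tau)^b\le2^b(1+2\ln b)/b$.

Let $n=\ell+\lfloor\rho\Delta-\sqrt\Delta\rfloor$, so that $\rho b\le n\le2\ell$. Take the product of $\rho$ copies of this code with $\{\pm1\}^{n-\rho b}$. The resulting code $\mathcal C\subseteq\{\pm1\}^n$ has at most $k2^{-\sqrt\Delta}$ words, and reaches every word by at most $\rho$ raises.

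*The class.* Put $d'=d-3\ell$, $u=\lfloor d'/\rho\rfloor$ and $T'=u\lfloor k(1-2^{-\sqrt\Delta})\rfloor$. Then $T'\le kd/\rho\le T$. Since $\rho\le\ell=o(d)$, we also have $T'\sim kd/\rho$.

The domain is the grid $[T']\times[n]$ together with $\ell$ extra points. A hypothesis writes one word of $\{\pm1\}^n$ in every row of the grid, raises at most $d'$ grid labels, and is arbitrary on the extra points.

Given a shattered subset of the grid, label one point in each occupied column by $-1$ and all other points by $+1$. Each positive label then needs its own raise, so the subset has at most $n+d'$ points. The VC dimension is thus at most $n+d'+\ell\le d$.

*The sample.* Give task $t\le T'$ the $t$-th row of the grid, and give every other task the $\ell$ extra points. For any labeling, assign to each row a word of $\mathcal C$ that reaches it. Divide the rows that share a word into groups of at most $u$ rows. There are at most $T'/u+|\mathcal C|\le k$ groups, and each needs at most $u\rho\le d'$ raises. Let the $k$ hypotheses take all $2^\ell$ patterns on the extra points, which serves the remaining tasks.

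The sample is therefore shattered. Its size is
$$T\ell+T'(n-\ell)=T\ell+(1-o(1))kd\Delta.$$
Under either hypothesis of the theorem, $T\log k-T\ell\le kd=o(kd\Delta)$. ∎

At the two ends of the range of $\lambda$, neither $k$ nor $T/k$ has to grow. For instance, the factor $\psi(0)=2$ is attained already with two hypotheses.

**Theorem 11.** *Let $T\to\infty$, with $2\le k\le T$ varying arbitrarily.*

1. *If $\lambda\to\infty$, then $V=(1+o(1))\,T\min\{d,\lfloor\log k\rfloor\}$.*
2. *If $\lambda\to0$, then $V=(1+o(1))\,d\min\{T,2k\}$.*

**Proof:** By passing to subsequences, we may assume that $k$ is constant or tends to infinity. In item 1 the lower bound is (2). The upper bound follows from $V\le dT$, together with Theorem 2 for constant $k$, or Theorem 1 and (3) for $k\to\infty$. In item 2 the upper bound is Theorem 1. It remains to prove the lower bound in item 2, where $d\ge1/\lambda\to\infty$.

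*A common construction.* Give the tasks disjoint sets of $n$ points. Choose a family of groups, each with at most $u$ tasks, such that any two groups share at most $\rho$ points. For each group $A$, choose a labeling $c_A$ of its points. Let $\mathcal H$ consist of the functions that, for some $A$, differ from $c_A$ in at most $\rho$ points of $A$ and equal $-1$ outside $A$.

We claim that $\mathrm{VC}(\mathcal H)\le\rho+u$. Let $S$ be shattered, with $|S|>\rho$. The all-positive labeling shows that $S$ lies in some group $A$, and this group is unique. Label one point of $S$ in each task that it meets by $+1$, and label the other points opposite to $c_A$. A hypothesis realizing this labeling comes from a group containing all these tasks, which must be $A$. Hence $|S|-u\le\rho$.

*Constant $k$.* Fix an integer $M$, and use $k^M\le T$ tasks indexed by $[k]^M$. Let $n$ be a multiple of $2^M$, and choose orthogonal vectors $e_1,\dots,e_M\in\{\pm1\}^n$. The groups are $A_{i,j}=\{t:t_i=j\}$, and $c_{i,j}$ equals $e_i$ on each task of $A_{i,j}$. Each group has $s=nk^{M-1}$ points, and two groups share at most $s/2$ points. Take $\rho=\frac s2(1+\sqrt{k/M})$ and $u=k^{M-1}$.

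Extended by zeros, the vectors $c_{i,j}$ are orthogonal and have squared norm $s$. For any labeling $y$ of the $ks$ points, Bessel's inequality gives $\sum_{i,j}\langle y,c_{i,j}\rangle^2\le ks^2$. So some $i$ satisfies $|\langle y,c_{i,j}\rangle|\le s\sqrt{k/M}$ for all $j$. Each of the groups $A_{i,1},\dots,A_{i,k}$ is then consistent with $\mathcal H$.

Taking the largest admissible $n$ with $\rho+u\le d$ gives $V\ge(1-o(1))\,2kd/(1+\sqrt{k/M})$. Since $M$ is arbitrary, the bound follows.

*The case $k\to\infty$.* Use $T'=\min\{T,\lfloor2k-2\log k-3\rfloor\}$ tasks, with $n=\rho=d-2$ and $u=2$. There is a tournament on $T'$ vertices whose transitive subtournaments have at most $2\log T'+1$ vertices [9]. Each arc $t\to t'$ is a group, with $c_A=-1$ on $t$ and $c_A=+1$ on $t'$. This pair is consistent with $\mathcal H$ whenever $t$ has no more positive labels than $t'$.

Given a labeling, take a maximal matching of such pairs. Along every arc between unmatched tasks, the number of positive labels strictly decreases. The unmatched tasks therefore form a transitive subtournament. Each of them is consistent with $\mathcal H$ on its own, so we need at most $(T'+2\log T'+1)/2\le k$ hypotheses in all. Hence $V\ge(d-2)T'$. ∎

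**Summary**

We determined the worst-case VC dimension of hard $k$-shared task classifiers to first order for $1\ll k\ll T$, and showed that halfspaces attain it. This gives the optimal constant $1/\log(4/3)$ in the bound $O(kd+T\log k)$. For many tasks and $d\gg\log k$ we also found the second-order term, which levels off at $kd\log\log k$ when $k$ is a power of two.

Some cases remain open. As $T\to\infty$, the leading constant is undetermined only when $\lambda$ is of constant order and one of $k$ and $T/k$ is bounded. We also do not know the sharp second-order term when $T>kd$ and $k$ is not a power of two.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

[2] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[3] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

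[4] J. N. Cooper, R. B. Ellis, and A. B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A*, 100, 2002.

[5] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

[6] K. Crammer and Y. Mansour. Learning multiple tasks using shared hypotheses. In *NIPS*, 2012.

[7] Y. Deng and M. Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.

[8] A. El Gamal and E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 27, 1981.

[9] P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9, 1964.

[10] T. Gallai and A. N. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Scientiarum Mathematicarum*, 21, 1960.

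[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[12] Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[14] M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6, 1960.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[17] U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26, 2001.
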